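# When Do Clear Preferences Help? Minimax Regret of Reward Modeling at Every Level of Clarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the decisiveness of annotators affects non-parametric reward modeling from pairwise comparisons. The reward is Hölder smooth and satisfies a margin condition, and annotators respond to reward differences multiplied by a clarity parameter $B$. We determine the minimax regret up to constants, uniformly in the sample size $N$, in $B$, and in the comparison design. The answer is a dichotomy that the Laplacian spectral gap does not detect. If every pair of actions is compared, the regret decreases polynomially in $B$ until it reaches a floor. If a single pair is missing, clarity never improves the rate, and in the Bradley–Terry model no learner is uniformly consistent once $B\ge(1+\varepsilon)\log N$. For well-spread prompts we find a further phase, in which the effective dimension drops by one.

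## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) learns a policy from comparisons between responses (Christiano et al., 2017). Luo, Ge, Han and Shen (2025) analyze its reward modeling step under three assumptions: a Hölder smooth reward, a margin condition, and a spectral gap for the comparison graph. They attribute the sample efficiency of RLHF to clear human beliefs.

In their model, preferences can be clear in two ways. Near-ties between responses may be rare, which is what the margin exponent measures. Annotators may also respond more sharply to a given reward difference. This amounts to multiplying the reward by a factor $B$ inside the comparison model. It moves the winning probabilities away from $1/2$ and leaves the optimal policy unchanged.

For this second kind of clarity, the existing guarantee points the other way. Theorem 3.9 of Luo et al. involves the inverse curvature of the log-likelihood, which grows exponentially in $B$ in the Bradley–Terry (BT) model. Their bound therefore deteriorates as the labels become cleaner. We ask whether this deterioration is real: *how does the best achievable regret depend on the decisiveness of the annotators?* Our contributions are as follows.

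- **Minimax Regret at Every Clarity.** One equation determines the minimax regret for all $N$, all $B\ge1$ and all designs with a given spectral gap. The upper and lower bounds match without logarithmic factors.
- **A Dichotomy for Comparison Graphs.** Clarity helps on a complete graph. On any other connected graph it never helps, and in the BT model its cost is exponential. The complete graph and the star, whose spectral gaps have the same order, behave in opposite ways.
- **Phases for Well-Spread Prompts.** For two actions and a prompt density bounded above and below, we obtain a four-term rate. It is sharp up to logarithms for all smoothness $\beta\le2$, and up to constants for every $\beta$ when the margin exponent is small. We show that it can fail outside these ranges.

Section 2 gives the model and the main theorem. Section 3 constructs the learner, and Section 4 treats well-spread prompts. Sections 5 and 6 discuss related work and limitations. All proofs are in the Appendix.

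## 2 Pairwise Comparison, Clarity and Minimax Regret

Let $\mathcal S=[0,1]^d$ be the set of states, let $\mathcal A$ be a set of $K\ge2$ actions, and let $r^*:\mathcal S\times\mathcal A\to[0,1]$ be the reward. We observe $N$ independent comparisons. In each, a state $s$ is drawn from $\rho$, and an unordered pair $\{a,b\}$ of distinct actions is drawn independently with probability $w_{ab}$. Then
$$\mathbb P(a\text{ is preferred to }b\mid s)=F\big(B\,[r^*(s,a)-r^*(s,b)]\big).$$
We call $B\ge1$ the *clarity*. The regret of a policy $\pi:\mathcal S\to\mathcal A$ is
$$\mathcal E(\pi)=\int\ell_\pi\,d\rho,\qquad \ell_\pi(s)=\max_a r^*(s,a)-r^*(s,\pi(s)).$$
It does not involve $B$, so different clarities are compared on the same scale.

**Definition 2.1 (Link Function).** A link is a continuously differentiable distribution function $F$ with $F'>0$ and $F(-u)=1-F(u)$, whose Fisher information $\mathcal I=F'^2/[F(1-F)]$ is non-increasing on $[0,\infty)$. We write $\phi=\arcsin\sqrt F$, so that $\phi'=\sqrt{\mathcal I}/2$.

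The BT model $F(u)=1/(1+e^{-u})$ qualifies, with $\phi'(u)=1/(4\cosh(u/2))$. So does the Thurstonian model $F=\Phi$. There $(\log\mathcal I)'(u)=-2u+\mu(u)-\mu(-u)$, where $\mu$ is the normal hazard rate, and $\mu'<1$ (Sampford, 1953).

**Assumption 2.2 (Smoothness).** The measure $\rho$ is absolutely continuous, and each $r^*(\cdot,a)$ belongs to the Hölder ball $\mathcal H^\beta(L)$, where $L\ge1$.

**Assumption 2.3 (Margin Condition).** Let $\Delta(s)$ be the difference between the two largest rewards at $s$. For some $\alpha\in(0,1)$ and all $t>0$,
$$\rho\{\Delta\le t\}\le C_0t^\gamma,\qquad\gamma=\frac{\alpha}{1-\alpha}.$$

**Assumption 2.4 (Data Coverage).** The Laplacian $\Lambda$ of the weights $w_{ab}$ satisfies $\lambda_2(\Lambda)\ge\kappa_\Lambda>0$.

These follow the assumptions of Luo et al., with the margin condition in the form of their Lemma 2.4. We take $C_0$ larger than a constant depending on $(d,\beta,\alpha)$.

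### 2.1 The Minimax Regret

Let $\mathcal R_N(B,w)=\inf_{\hat\pi}\sup_{(\rho,r^*)}\mathbb E\,\mathcal E(\hat\pi)$, where the supremum is under Assumptions 2.2 and 2.3. The learner knows everything except $\rho$ and $r^*$. Put
$$p=d/\beta,\qquad\psi(t)=\min\{1,Bt\},\qquad w_{\min}=\min_{a\ne b}w_{ab},$$
and define
$$\omega_{\rm dir}(t)=w_{\min}\,\psi(t)^2,\qquad\omega_{\rm ind}(t)=[\phi(B)-\phi(B-Bt)]^2,\qquad\omega=\omega_{\rm dir}+\omega_{\rm ind}.$$
Constants in $\lesssim$ and $\asymp$ may depend on $d,\beta,\alpha,L,C_0,K,\kappa_\Lambda$ and $F$. They do not depend on $N$, $B$ or $w$.

**Theorem 2.5 (Minimax Regret at Every Clarity).** *Suppose that $d>\beta$ and Assumption 2.4 holds. For $N\ge1$ and $B\ge1$, let*
$$\delta=\max\{t\in(0,1]:\ N\,t^{\gamma+p}\,\omega(t)\le1\}.$$
*Then $\mathcal R_N(B,w)\asymp\delta^{1+\gamma}$. The minimax value of the selection error $\mathbb E\,\rho\{\ell_{\hat\pi}>0\}$ is of order $\delta^\gamma$.*

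The two parts of $\omega$ measure the information available about two leading actions whose rewards differ by $t$. The first comes from comparing them directly. The second comes from comparing each with a much worse action. Sharper annotators increase the first and eventually destroy the second.

**Corollary 2.6 (Every Pair Is Compared).** *If $w_{\min}$ is bounded below by a positive constant, then for every link*
$$\mathcal R_N(B,w)\asymp(NB^2)^{-\frac{\beta}{(2-\alpha)\beta+(1-\alpha)d}}+N^{-\frac{\beta}{\alpha\beta+(1-\alpha)d}}.$$

Clarity thus multiplies the sample size by $B^2$ until $B=N^{1/(\gamma+p)}$, and has no further effect after that. At $B=1$ the exponent is that of Audibert and Tsybakov (2007) for binary classification under their mild density assumption. It exceeds the exponent $\beta/[(d+2\beta)(3-2\alpha)]$ of Luo et al.

**Corollary 2.7 (One Pair Is Missing).** *If $w_{\min}=0$, then $\mathcal R_N(B,w)\gtrsim\mathcal R_N(1,w)$ for every link and every $B\ge1$. In the BT model, with $q=\gamma+p$,*
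$$\mathcal R_N(B,w)\asymp\left[\frac1B\log\Big(1+\big(B^qe^B/N\big)^{\frac1{q+2}}\Big)\right]^{\frac1{1-\alpha}}.$$
*In particular, $\mathcal R_N(B_N,w)\to0$ in that model if and only if $\limsup B_N/\log N\le1$.*

Appendix A of Luo et al. lists the complete graph, the complete bipartite graph and the star as designs of optimal spectral order. Only the first benefits from decisive annotators in the minimax sense.

## 3 Learning Guarantee at All Error Scales

The regret weights each mistake by its reward gap. When $B$ is large, the labels reveal the sign of this gap and almost nothing about its size. A bound on the excess log-likelihood then does not separate cheap mistakes from costly ones. We need a single estimator whose mistakes of size $t$ are controlled by the complexity of the class at resolution $t$, for every $t$.

Fix a pair $\{a,b\}$ with $w_{ab}>0$. Write $f=r^*(\cdot,a)-r^*(\cdot,b)$ and $\eta=F(Bf)$. A *bracket* is a measurable map from states $s$ to closed intervals $J(s)\subset[0,1]$. For an interval $J$, let
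$$D(x,J)=\min_{x'\in J}\big|\arcsin\sqrt x-\arcsin\sqrt{x'}\big|.$$

**Lemma 3.1 (Aggregation of Brackets).** *Let $J_1,J_2,\dots$ be brackets with positive weights $\nu_k$ summing to one. Suppose that a compact interval $J_0\subset(0,1)$ meets every $J_k(s)$. There is a $J_0$-valued estimator $\hat\eta$ such that, for every $k$ with $\eta(s)\in J_k(s)$ for all $s$,*
$$\mathbb E\int D\big(\hat\eta(s),J_k(s)\big)^2d\rho\le\frac{2\log(1/\nu_k)}{Nw_{ab}}.$$

The bound has no approximation term and no curvature constant. Applying it to nets of all resolutions gives the following.

**Proposition 3.2 (Error Tails).** *Under Assumption 2.2, there is an estimator $\hat f$ such that, for all $t\in(0,1]$,*
$$\mathbb E\,\rho\{|f|\ge2t,\ f\hat f\le0\}\lesssim\frac{t^{-p}}{Nw_{ab}\,\psi(t)^2},\tag{1}$$
$$\mathbb E\,\rho\{|\hat f-f|\ge2t\}\lesssim\frac{t^{-p}}{Nw_{ab}\,\omega_{\rm ind}(t)}.\tag{2}$$
*Bound (1) is also attained by an estimator that uses neither $F$ nor $B$.*

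We build two policies from these estimators.

- The *direct policy* orients each pair by the sign of its estimate, breaking ties arbitrarily, and selects an action with the most wins.
- The *indirect policy* sums the estimates along a spanning tree of well-covered pairs to obtain a reward, and acts greedily.

The better of the two attains Theorem 2.5. The direct policy attains Corollary 2.6 without knowing the link, the clarity or the margin exponent.

## 4 Sharper Bounds for Well-Spread Prompts

The hardest distributions in Theorem 2.5 concentrate on small sets. The experiments of Luo et al. instead use two actions and uniform states, and we now consider this situation. Let $K=2$. To avoid boundary effects, take $r^*$ periodic and regard $\mathcal S$ as a torus. Let $\mathcal R^{\rm reg}_N(B)$ be the minimax regret when, in addition, $\rho$ has a density with values in $[1/2,2]$. Define
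$$\Xi=(NB^2)^{-\frac{\beta(1+\gamma)}{2\beta+d}}+N^{-\frac{\beta(1+\gamma)}{d}}+(NB)^{-\frac{2\beta}{2\beta+d-1}}+N^{-\frac{2\beta}{\beta+d-1}}.$$

**Theorem 4.1.** *Let $d>\beta+1$, $\alpha\le1/2$, $N\ge3$ and $B\ge1$. Then $\mathcal R_N^{\rm reg}(B)\gtrsim\Xi$. Moreover:*

*(i) if $\beta\gamma<1$ or $\beta=1$, then $\mathcal R^{\rm reg}_N(B)\lesssim\Xi$;*

*(ii) if $1<\beta\le2$, then $\mathcal R^{\rm reg}_N(B)\lesssim(\log N)^3\,\Xi$.*

The first two terms of $\Xi$ come from regions where the reward difference is nearly flat. The last two come from decision boundaries that it crosses with nonzero slope. Such crossings correspond to $\alpha=1/2$. For this $\alpha$ and $1<\beta\le2$ there are three phases, up to logarithms:

| Clarity | Minimax regret |
|---|---|
| $1\le B\le N^{1/(2\beta+d-2)}$ | $(NB^2)^{-2\beta/(2\beta+d)}$ |
| $N^{1/(2\beta+d-2)}\le B\le N^{\beta/(\beta+d-1)}$ | $(NB)^{-2\beta/(2\beta+d-1)}$ |
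| $B\ge N^{\beta/(\beta+d-1)}$ | $N^{-2\beta/(\beta+d-1)}$ |

In the middle phase, the informative states lie within about $1/B$ of the boundary. The gain from clarity falls from $B^2$ to $B$, and the dimension falls from $d$ to $d-1$.

Some restriction on $(\beta,\alpha)$ in the upper bounds is necessary.

**Proposition 4.2.** *If $2<\beta<d-1$ and $\alpha=1/3$, then*
$$\liminf_{B\to\infty}\mathcal R^{\rm reg}_N(B)\gtrsim N^{-3\beta/(2d-2+\beta)}.$$
*This exceeds $\lim_{B\to\infty}\Xi$ by a power of $N$.*

## 5 Related Works

**Reward Modeling and Comparison Graphs.** Guarantees based on a spectral gap or a related connectivity measure are given by Shah et al. (2016), Zhu et al. (2023), Pukdee et al. (2026), and Yang and Ma (2026). Their constants grow with the reward range. It is well known that lopsided comparisons carry little Fisher information; see Bong and Rinaldo (2022). When pairs are chosen adaptively, Ben Yahmed et al. (2026) confine the curvature constant to a lower-order term for general reward classes. Theorem 2.5 concerns passive data. It identifies when the exponential cost is necessary and when it turns into a gain.

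**Margin Conditions and Low Noise.** For fixed $B$, the first terms of Corollary 2.6 and of $\Xi$ are the classification rates of Audibert and Tsybakov (2007), whose hypercube constructions we adapt. The exponent $\beta/(\beta+d-1)$ is classical in boundary estimation (Korostelev and Tsybakov, 1993).

The closest work on varying $B$ is parametric. Hsu and Mazumdar (2024), building on Kuchelmeister and van de Geer (2024), find three temperature regimes for logistic regression with Gaussian design. The table in Section 4 is a non-parametric counterpart. Jourdan et al. (2025) show that deterministic preferences accelerate parametric estimation. We know of no earlier matching non-parametric regret bounds that are uniform in $B$.

**Aggregation and Multiscale Methods.** Lemma 3.1 combines the specialists of Freund et al. (1997), the fixed-point technique for modification rules (Blum and Mansour, 2007), and progressive averaging (Yang and Barron, 1999). The modification we use is projection onto a bracket. The confidence set behind Theorem 4.1(ii) follows the multiresolution idea of Davies and Kovac (2001).

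## 6 Conclusion

In the worst case, decisive annotators help exactly when every pair of actions is compared. The spectral gap suffices as a coverage condition at moderate clarity, while at high clarity the least-sampled pair governs the regret.

Our results concern binary outcomes, a fixed number of actions, and designs that do not depend on the state. The estimators are not computationally efficient, and we do not claim that deep maximum likelihood attains these rates. The phase diagram for well-spread prompts remains open when $\beta>2$ and $\beta\gamma\ge1$.

## References

- Audibert, J.-Y. and Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- Ben Yahmed, A., Abeille, M. and Calauzènes, C. (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
- Blum, A. and Mansour, Y. (2007). From external to internal regret. *JMLR* 8.
- Bong, H. and Rinaldo, A. (2022). Generalized results for the existence and consistency of the MLE in the Bradley–Terry–Luce model. *ICML*.
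- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Christiano, P. et al. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29.
- Freund, Y., Schapire, R., Singer, Y. and Warmuth, M. (1997). Using and combining predictors that specialize. *STOC*.
- Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. arXiv:2307.04191.
- Jourdan, M., Yüce, G. and Flammarion, N. (2025). Learning parametric distributions from samples and preferences. arXiv:2505.23557.
- Kolmogorov, A. and Tikhomirov, V. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Korostelev, A. and Tsybakov, A. (1993). *Minimax Theory of Image Reconstruction*. Springer.
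- Kuchelmeister, F. and van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. *Sankhyā A*.
- Luo, Y., Ge, Y., Han, R. and Shen, G. (2025). Learning guarantee of reward modeling using deep neural networks. arXiv:2505.06601.
- Pukdee, R., Balcan, M.-F. and Ravikumar, P. (2026). What does preference learning recover from pairwise comparison data? arXiv:2602.10286.
- Sampford, M. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24.
- Shah, N. et al. (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR* 17.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
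- Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
- Zhu, B., Jiao, J. and Jordan, M. (2023). Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*.

# Appendix

## A Technical Notations and Tools

Let $k=\lceil\beta\rceil-1$. The ball $\mathcal H^\beta(L)$ consists of the functions whose derivatives of order at most $k$ are bounded by $L$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $L$. Lebesgue measure is written $\mathrm{vol}$.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is jointly convex and at most $\mathrm{KL}(P\|Q)$. For Bernoulli laws with parameters $x,x'$, put $\theta=|\arcsin\sqrt x-\arcsin\sqrt{x'}|\le\pi/2$. Then $H=2\sin(\theta/2)$, so
$$\theta^2/2\le H^2(x,x')\le\theta^2.\tag{3}$$

We use four published facts.

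- **(F1)** Every subset of $\mathcal H^\beta(2L)$ contains an $\varepsilon$-net of itself in the supremum norm, with log-cardinality $\lesssim\varepsilon^{-p}$ for $\varepsilon\le1$ (Kolmogorov and Tikhomirov, 1959).
- **(F2)** For any test between $P^{\otimes N}$ and $Q^{\otimes N}$, the two error probabilities sum to at least $\frac12(1-H^2(P,Q)/2)^{2N}$ (Tsybakov, 2009, Chapter 2).
- **(F3)** If a cube is cut into $m^d$ equal subcubes, the zero set of a nonzero polynomial meets at most $Cm^{d-1}$ of them. Here $C$ depends only on $d$ and the degree. This is the tube-volume bound of Wongkew (1993), applied at the diameter of a subcube.
- **(F4)** A class of sets of VC dimension $v$ picks out at most $(N+1)^v$ subsets of $N$ points. For $N\ge3$, with probability at least $1-N^{-2}$, every member $S$ with $\rho(S)\ge C_v\log N/N$ contains at least $N\rho(S)/2$ sample points (Boucheron et al., 2005, Sections 3 and 5).

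**Bumps.** Fix a smooth radial function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|\le1/16$, equals $0$ for $|x|\ge1/8$, and has nonzero radial derivative in between. *Bumps of width $h\le1$* are functions $\chi_j=\chi((\cdot-x_j)/h)$ whose centers are at least $h/2$ apart. The *plateau* of $\chi_j$ is the set $\{\chi_j=1\}$. By scaling and the separation of supports, $h^\beta\sum_j\sigma_j\chi_j$ has Hölder norm at most $C(d,\beta)$ whenever all $|\sigma_j|\le2$.

**Lemma A.1 (Assouad's Method).** *Let $(\rho,r_\sigma)$, $\sigma\in\{\pm1\}^M$, be admissible instances, and let $E_1,\dots,E_M$ be disjoint sets. Suppose that on $E_j$ the optimal action is $1$ if $\sigma_j=1$ and $2$ if $\sigma_j=-1$, with $\Delta\ge u>0$. Suppose that flipping one sign changes the law of one observation by $H^2\le\min\{1,C/N\}$. Then the minimax selection error is $\gtrsim\sum_j\rho(E_j)$, and the minimax regret is $\gtrsim u\sum_j\rho(E_j)$.*

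*Proof.* For $s\in E_j$, the action $\hat\pi(s)$ gives a test of $\sigma_j$ with the other signs fixed. By (F2), its error probabilities sum to at least $e^{-2C}/2$. Average over $\sigma$ and integrate over $s$. $\square$

## B Proof of Error Bounds

### B.1 Proof of Lemma 3.1

Let $\Pi_{k,s}(x)$ be the point of $J_k(s)$ nearest to $x$. Since $J_0$ meets $J_k(s)$, this map sends $J_0$ into itself. Start from $W_{k,1}=\nu_k$. Given weights $W_{k,i}$ summing to one, let $x_i(s)$ be the smallest solution in $J_0$ of
$$x=\sum_kW_{k,i}\,\Pi_{k,s}(x).\tag{4}$$
The right side is a continuous non-decreasing self-map of $J_0$. The solution is therefore the limit of its iterates from $\min J_0$, and is measurable.

If observation $i$ concerns another pair, keep the weights. Otherwise let $s_i$ be its state and let $x=x_i(s_i)$. Multiply $W_{k,i}$ by $\Pi_{k,s_i}(x)/x$ if $a$ wins, and by $(1-\Pi_{k,s_i}(x))/(1-x)$ if $b$ wins. By (4), the new weights sum to one.

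Suppose $\eta\in J_k$ everywhere, and write $x=x_i(s)$ and $x'=\Pi_{k,s}(x)$. Given the past, the expected increment of $\log W_{k,i}$ is
$$w_{ab}\int\Big[\eta\log\frac{x'}x+(1-\eta)\log\frac{1-x'}{1-x}\Big]d\rho.$$
The integrand is affine in $\eta$, with slope of the same sign as $x'-x$. Moreover $x'$ lies between $x$ and $\eta$. The integrand is therefore at least its value at $\eta=x'$, which is $\mathrm{KL}(x'\|x)\ge H^2(x',x)$. Since $W_{k,N+1}\le1$,
$$w_{ab}\sum_{i=1}^N\mathbb E\int\min_{y\in J_k(s)}H^2\big(y,x_i(s)\big)\,d\rho\le\log(1/\nu_k).$$
By joint convexity of $H^2$, the minimum is convex in $x_i(s)$. Set $\hat\eta=N^{-1}\sum_ix_i$, and apply Jensen's inequality and (3). $\square$

### B.2 Proof of Proposition 3.2

For $j\ge1$, let $\mathcal N_j$ be a $2^{-j}$-net of $\{g\in\mathcal H^\beta(2L):|g|\le1\}$, as in (F1). To each $g\in\mathcal N_j$ attach the bracket
$$\big[F(B(g-2^{-j})),\ F(B(g+2^{-j}))\big]$$
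with weight $2^{-j}/|\mathcal N_j|$. Apply Lemma 3.1 with $J_0=[F(-B),F(B)]$, and set $\hat f=F^{-1}(\hat\eta)/B\in[-1,1]$.

Given $t$, choose $j$ with $t/4<2^{-j}\le t/2$, and choose $g\in\mathcal N_j$ within $2^{-j}$ of $f$. Its bracket contains $\eta$ and lies inside $J=[F(B(f-t)),F(B(f+t))]$. Hence
$$\mathbb E\int D(\hat\eta,J)^2d\rho\lesssim\frac{t^{-p}}{Nw_{ab}}.\tag{5}$$

If $|f|\ge2t$ and $f\hat f\le0$, then $D(\hat\eta,J)\ge\phi(Bt)-\phi(0)\ge\phi'(1)\psi(t)$. Markov's inequality and (5) give (1).

If $|\hat f-f|\ge2t$, then $D(\hat\eta,J)$ is at least the increment of $\phi$ over some interval of length $Bt$ inside $[-B,B]$. Since $\phi'$ is even and non-increasing on $[0,\infty)$, the smallest such increment is $\phi(B)-\phi(B-Bt)$. This gives (2).

For the last assertion we change the brackets. For $g\in\mathcal N_j$ and an integer $m\ge2$, use the bracket
$$\begin{cases}[\frac12+2^{-m},1]&\text{where }g\ge2^{1-j},\\ [0,\frac12-2^{-m}]&\text{where }g\le-2^{1-j},\\ [0,1]&\text{elsewhere},\end{cases}$$
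with weight $2^{1-j-m}/|\mathcal N_j|$. Take $J_0=[\frac14,\frac34]$.

Choose $j$ and $g$ as before. Where $|g|\ge2^{1-j}$, the function $f$ has the sign of $g$ and $|f|>t/4$, so $|\eta-\frac12|\gtrsim\psi(t)$. Thus the bracket contains $\eta$ for some $m$ with $2^{-m}\asymp\psi(t)$. Since $\psi(t)\ge t$, this $m$ is $\lesssim t^{-p}$. The set $\{|g|\ge2^{1-j}\}$ contains $\{|f|\ge2t\}$, so Lemma 3.1 gives (1) for $\hat f=\hat\eta-\frac12$. $\square$

## C Proof of Theorem 2.5

**Upper bound.** We first show that each policy $\mathrm x\in\{\mathrm{dir},\mathrm{ind}\}$ of Section 3 satisfies
$$\mathbb E\,\rho\{\ell\ge2Kt\}\lesssim\frac{t^{-p}}{N\omega_{\rm x}(t)},\qquad0<t\le1.\tag{6}$$

The direct policy is used only when $w_{\min}>0$. We use Landau's observation on tournaments: an action with the most wins beats any other action $a^*$, or beats an action that beats $a^*$. Otherwise $a^*$ would have more wins. Take $a^*$ optimal. If $\ell(s)\ge4t$, then one of these at most two pairs is wrongly oriented and has gap at least $2t$. Summing (1) over pairs gives (6).

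For the indirect policy, Assumption 2.4 applied to the indicator of $U\subset\mathcal A$ shows that the cut $(U,U^c)$ has weight at least $\kappa_\Lambda|U||U^c|/K$. Every cut therefore contains a pair of weight at least $\kappa_\Lambda/K$, and such pairs contain a spanning tree. If all errors on this tree are below $2t$ at $s$, then $\ell(s)<2Kt$. Summing (2) over the tree gives (6).

If $\delta=1$ there is nothing to prove. Otherwise $N\delta^{\gamma+p}\omega(\delta)=1$, and we choose $\rm x$ with $\omega_{\rm x}(\delta)\ge\omega(\delta)/2$. Since $\omega_{\rm x}$ is non-decreasing,
$$\mathbb E\,\rho\{\ell\ge2Kt\}\lesssim\delta^\gamma(\delta/t)^p\qquad(t\ge\delta).$$
Also $\ell>0$ implies $\ell\ge\Delta$, so $\rho\{0<\ell<2K\delta\}\lesssim\delta^\gamma$. The selection error is therefore $\lesssim\delta^\gamma$. As $p>1$,
$$\mathbb E\,\mathcal E=\int_0^\infty\mathbb E\,\rho\{\ell>u\}\,du\lesssim\delta^{1+\gamma}+\int_\delta^\infty\delta^\gamma(\delta/t)^p\,dt\lesssim\delta^{1+\gamma}.\tag{7}$$

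**Lower bound.** Label the actions so that $w_{12}=w_{\min}$. Place $M\ge3\delta^{-p}$ bumps of width $\delta^{1/\beta}/4$ in $[0,\frac12]^d$, with plateaus $E_j$. Place a bump $\chi_0$ of width $1$ at $(\frac34,\dots,\frac34)$. Let $\rho$ spread mass $\delta^\gamma/M$ uniformly on each $E_j$, and the remaining mass uniformly on the plateau of $\chi_0$. For a small constant $c\le1/4$, set
$$r_\sigma(\cdot,1)=1-c\delta+c\delta\sum_{j=1}^M\sigma_j\chi_j,\qquad r_\sigma(\cdot,2)=1-c\delta-c\chi_0,\qquad r_\sigma(\cdot,a)=0\quad(a\ge3).$$
Assumption 2.2 holds. The gap $\Delta$ equals $c\delta$ on a set of mass $\delta^\gamma$, and equals $c$ on the rest of the support. So Assumption 2.3 holds if $C_0\ge c^{-\gamma}$.

Flipping $\sigma_j$ affects only observations with state in $E_j$. For the pair $\{1,2\}$, the reward difference moves between $-c\delta$ and $c\delta$. For a pair $\{1,a\}$ with $a\ge3$, it moves between $1-2c\delta$ and $1$. By (3),
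$$H^2\lesssim\frac{\delta^\gamma}M\big[w_{\min}\psi(\delta)^2+\omega_{\rm ind}(\delta)\big]\le\frac1N.$$
Also $H^2\le2/M\le1$. Lemma A.1 gives both lower bounds. $\square$

### C.1 Proof of Corollaries 2.6 and 2.7

Since $\omega$ is non-decreasing, changing it by a bounded factor changes $\delta$ by a bounded factor.

If $w_{\min}\gtrsim1$, then $\omega\asymp\psi^2$, because $\phi$ is bounded and Lipschitz. Hence
$$\delta\asymp\max\{(NB^2)^{-1/(2+\gamma+p)},\,N^{-1/(\gamma+p)}\},$$
which gives Corollary 2.6.

Now let $w_{\min}=0$. Concavity of $\phi$ on $[0,\infty)$ gives $\phi(B)-\phi(B-Bt)\le t[\phi(B)-\phi(0)]\le\pi t/4$. At $B=1$ the left side is at least $\phi'(1)t$. This proves the first claim of Corollary 2.7.

In the BT model, $\phi'(u)\asymp e^{-u/2}$ for $u\ge0$, so $\omega(t)\asymp e^{-B}(e^{Bt/2}-1)^2$. Thus $\delta\asymp\min\{1,x/B\}$, where $x$ solves
$$x^q(e^{x/2}-1)^2=Z:=B^qe^B/N.$$
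We have $x\asymp Z^{1/(q+2)}$ for $Z\le1$, and $x\asymp\log(eZ)$ for $Z\ge1$. In both cases $x\asymp\log(1+Z^{1/(q+2)})\lesssim B$, which proves the formula.

For the consistency criterion, pass to subsequences. If $B_N$ is bounded, then $Z\to0$. If $B_N\to\infty$, then $x/B_N\to0$ exactly when $(B_N-\log N)_+/B_N\to0$. $\square$

## D Proof of Theorem 4.1

Write $f=r^*(\cdot,1)-r^*(\cdot,2)$. Here $\gamma\le1$, and the margin condition gives $\mathrm{vol}\{|f|\le t\}\lesssim t^\gamma$. Let
$$\Psi_1(t)=t^{d/\beta}\psi(t)^2,\qquad\Psi_2(t)=t^{1+(d-1)/\beta}\psi(t),$$
and let $\delta_i\in(0,1]$ solve $N\Psi_i(\delta_i)=1$. Then $\Xi\asymp\delta_1^{1+\gamma}+\delta_2^2$. Since $\psi\le1$,
$$\Psi_2(t)\ge t^{1-1/\beta}\,\Psi_1(t).\tag{8}$$

### D.1 Lower Bound

We take $\rho$ uniform, rewards $(1\pm f_\sigma)/2$, and a small constant $c$. Each bump has support of volume at most $1/4$, so flipping one sign always gives $H^2\le1$.

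**Flat regions.** Let $\delta=\delta_1$, $h=\delta^{1/\beta}$ and $R=\delta^{\gamma/d}\ge h$. The periodic function
$$f_0(s)=\sum_{i=1}^d(|\sin\pi s_i|-R)_+^\beta$$
has Hölder norm bounded independently of $R$, and vanishes on $[-R/4,R/4]^d$. Place $\lfloor R/h\rfloor^d$ bumps of width $h$ in that cube, and set
$$f_\sigma=c\Big[f_0+\delta-\delta\sum_j(1-\sigma_j)\chi_j\Big].$$

We check the margin condition. For $t\le c\delta/2$, the set $\{|f_\sigma|\le t\}$ lies in the shells $\{|1-2\chi_j|\le t/(c\delta)\}$. These have total volume $\lesssim R^dt/\delta\lesssim t^\gamma$. For $c\delta/2<t\le1$, the set lies in $\{f_0\le t/c\}$, whose volume is at most $(R+(t/c)^{1/\beta})^d\lesssim t^\gamma$.

On the $j$th plateau, $f_\sigma=c\delta\sigma_j$. One flip gives $H^2\lesssim h^d\psi(\delta)^2=1/N$. Lemma A.1 yields regret $\gtrsim\delta R^d=\delta_1^{1+\gamma}$.

**Steep boundaries.** If $\beta\le1$, then (8) gives $\delta_2\le\delta_1$, and we are done. Otherwise let $\delta=\delta_2$ and $h=\delta^{1/\beta}\ge\delta$. Center $M\asymp h^{1-d}$ bumps of width $h$ on $\{s_1=0\}$, and set
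$$f_\sigma=c\Big[\sin2\pi s_1+c\delta\sum_j\sigma_j\chi_j\Big].\tag{9}$$
The bumps vanish for $|s_1|\ge1/8$, and $\partial_1f_\sigma\ge c$ for $|s_1|\le1/8$. So $\mathrm{vol}\{|f_\sigma|\le t\}\lesssim\min\{t,1\}\le t^\gamma$.

Let $G(u)=\phi(Bc(u+\delta))-\phi(Bc(u-\delta))$. Then $\sup G\lesssim\psi(\delta)$. Also $\int_{\mathbb R}G=\pi\delta$, because $\phi$ increases from $0$ to $\pi/2$. By (3) and the substitution $u=\sin2\pi s_1$, one flip gives
$$H^2\lesssim h^{d-1}\int G^2\lesssim h^{d-1}\delta\,\psi(\delta)=1/N.$$
Let $E_j$ be the part of the $j$th plateau where $|s_1|\le c\delta/(4\pi)$. It has volume $\gtrsim h^{d-1}\delta$, and $\sigma_jf_\sigma\ge c^2\delta/2$ on it. Lemma A.1 yields regret $\gtrsim\delta_2^2$.

### D.2 Upper Bound (i)

We apply Lemma 3.1 to brackets that are narrow only where $|f|$ is small.

By Taylor's theorem and rounding, there is a constant $A\ge1$ with the following property. On each dyadic cube $Q$ with side $h$ and corner $s_Q$, the function $f$ is within $Ah^\beta$ of a polynomial $P_Q(s)=h^\beta P((s-s_Q)/h)$, where $P$ has integer coefficients and degree less than $\beta$.

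Call $Q$ *active* if it meets $\{|f|\le4Ah^\beta\}$. Ancestors of active cubes are active. Let $n(h)$ be the number of active cubes of side $h$. We claim that
$$n(h)\lesssim h^{\beta\gamma-d}.\tag{10}$$

If $\beta\le1$, then $P_Q$ is constant, so $|f|\le6Ah^\beta$ on each active cube. The margin condition gives (10).

Now let $\beta>1$ and $\beta\gamma<1$. Let $m$ be a power of two with $mh\le1$, let $Q'$ be an active cube of side $mh$, and put $v=6A(mh)^\beta$. An active cube $Q\subset Q'$ of side $h$ contains a point where $|P_{Q'}|<v$. There are two cases.

- If $|P_{Q'}|<v$ throughout $Q$, then $Q\subset\{|f|\le7A(mh)^\beta\}$.
- Otherwise $Q$ meets the zero set of the nonzero polynomial $P_{Q'}^2-v^2$.

By the margin condition and (F3),
$$n(h)\le C_1m^{d-1}n(mh)+Cm^{\beta\gamma}h^{\beta\gamma-d},$$
where $C_1$ does not depend on $m$. Fix $m$ with $C_1m^{\beta\gamma-1}\le1/2$. Then $x(h)=n(h)h^{d-\beta\gamma}$ satisfies $x(h)\le x(mh)/2+Cm^{\beta\gamma}$, and $x(h)\le m$ for $h>1/m$. This proves (10).

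For $j\ge1$, start from the unit cube and subdivide every active cube of side greater than $2^{-j}$. By (10), the resulting tree has $O(2^{j(d-\beta\gamma)})$ nodes. At each node, record $P_Q$ and whether $Q$ is subdivided. The root polynomial has $O(1)$ possible values. So does a child's polynomial given its parent's, since the two differ by $O(h^\beta)$ on the child. As $f$ ranges over the admissible class, there are therefore $\exp(O(2^{j(d-\beta\gamma)}))$ records of depth $j$.

Each record defines a bracket, with endpoints $F(B(P_Q\pm Ah^\beta))$ on each leaf $Q$ of side $h$. Share the weight $2^{-j}$ equally among the records of depth $j$. Apply Lemma 3.1 with $J_0=[F(-B),F(B)]$, and choose action $1$ when $\hat\eta\ge1/2$.

Given $t\le1$, take the least $j$ with $4A2^{-j\beta}\le t$, and take the record of $f$ at that depth. Its bracket contains $\eta$. Every leaf is inactive or has side $2^{-j}$. So wherever $|f|\ge t$, both $P_Q\pm Ah^\beta$ are within $2Ah^\beta\le|f|/2$ of $f$. A mistake at such a state forces $D\ge\phi(Bt/2)-\phi(0)\gtrsim\psi(t)$. For $t\ge\delta_1$ it follows that
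$$\mathbb E\,\rho\{\ell\ge t\}\lesssim\frac{t^{\gamma-p}}{N\psi(t)^2}\le\delta_1^\gamma(\delta_1/t)^{p-\gamma}.$$
Here $p-\gamma>1$, because $d>\beta+1$ and $\beta\gamma\le1$. Integrating as in (7) gives regret $\lesssim\delta_1^{1+\gamma}$.

### D.3 Upper Bound (ii)

Put $n=N/\log N$, and let $\bar\delta_i$ solve $n\Psi_i(\bar\delta_i)=1$. Then $1/N\le\delta_i\le\bar\delta_i\le\delta_i\log N$.

**The policy.** Let $\mathcal C$ consist of the images on the torus of intersections of a ball of radius at most $1/4$ with at most three half-spaces. Its VC dimension depends only on $d$. Let $N_S$ be the number of observed states in $S$, and let $z_i$ indicate that action $1$ won comparison $i$. Let $V$ be the set of periodic $g\in\mathcal H^\beta(2L)$ such that
$$\Big|\sum_{i:\,s_i\in S}\big[z_i-F(Bg(s_i))\big]\Big|\le\sqrt{C_2N_S\log N}\qquad\text{for all }S\in\mathcal C.\tag{11}$$
At state $x$, choose action $1$ if $V$ is empty or $\max_Vg(x)+\min_Vg(x)\ge0$. Otherwise choose action $2$.

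Take $C_2$ large. By (F4) and Hoeffding's inequality conditional on the states, with probability at least $1-2N^{-2}$ we have $f\in V$ and the counting bound in (F4) holds. We work on this event. Its complement contributes at most $2N^{-2}\lesssim\Xi$.

**Where mistakes occur.** Suppose the policy errs at $x$. By symmetry, assume $t=f(x)>0$. Then some $g\in V$ has $g(x)\le-t$.

Put $v=\nabla f(x)$ and $v'=\nabla g(x)$. Take $h=ct^{1/\beta}\le1/4$, with $c$ so small that both first-order Taylor remainders are at most $t/4$ within distance $h$ of $x$. Let $b=\max\{t,1/B\}/4$ and
$$S=\{x+u:\ |u|\le h,\ |v\cdot u|\le b,\ (v'-v)\cdot u\le0\}.$$
The first two constraints are symmetric in $u$, so the third removes at most half the volume. Hence $\rho(S)\gtrsim h^{d-1}\min\{h,b/|v|\}$.

On $S$ we have $f\ge v\cdot u+3t/4$ and $g\le v\cdot u-3t/4$. If $Bt\ge1$, then $Bf\ge1/2$ and $Bg\le-1/2$. If $Bt<1$, then both numbers $B(v\cdot u\pm3t/4)$ lie in $[-1,1]$, where $F'$ is bounded below. In either case $F(Bf)-F(Bg)\gtrsim\psi(t)$ on $S$.

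Applying (11) to $f$ and $g$ gives $N_S\psi(t)^2\lesssim\log N$. By (F4), $n\rho(S)\psi(t)^2\lesssim1$. Since $b\,\psi(t)=t/4$, every mistake satisfies
$$|f(x)|\lesssim\bar\delta_1\qquad\text{or}\qquad n\Psi_2(|f(x)|)\lesssim|\nabla f(x)|.\tag{12}$$
The gradient is bounded, so the second alternative implies $|f(x)|\lesssim\bar\delta_2$.

**A volume bound.** Let $\zeta=(1-\gamma)\beta/(\beta-1)$. We claim that, for all $t,G>0$,
$$\mathrm{vol}\{|f|\le t,\ |\nabla f|\ge G\}\lesssim t\,G^{-\zeta}.\tag{13}$$
For $\gamma=1$ this is the margin condition. For $\gamma<1$, summing a geometric series reduces the claim to the set where $G\le|\nabla f|\le2G$, with $G\lesssim1$.

Put $T=G^{\beta/(\beta-1)}$, so that $G^{-\zeta}=T^{\gamma-1}$. If $t\ge T$, the margin condition suffices. Otherwise, cut the torus into equal cubes of side $l\asymp G^{1/(\beta-1)}$, so small that each partial derivative varies by at most $G/(2\sqrt d)$ on a cube.

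Consider a cube that meets the set. Some partial derivative has magnitude at least $G/(2\sqrt d)$ throughout it. So $\{|f|\le t\}$ fills a fraction $\lesssim t/(Gl)\asymp t/T$ of the cube. Also $|f|\lesssim t+Gl\lesssim T$ on the whole cube. By the margin condition, these cubes have total volume $\lesssim T^\gamma$. This proves (13).

**Summation.** Mistakes of the first kind in (12) contribute $\lesssim\bar\delta_1^{1+\gamma}$. The others fall into $O(\log N)$ dyadic blocks $t\le|f|\le2t$, with $\bar\delta_1\le t\le C\bar\delta_2$. By (13), each block contributes
$$\lesssim t^2\,[n\Psi_2(t)]^{-\zeta}.$$
This expression is the maximum of two power functions of $t$, so it is largest at an endpoint of the range. At $t=C\bar\delta_2$ it is $\lesssim\bar\delta_2^2$. At $t=\bar\delta_1$, (8) bounds it by $\bar\delta_1^{1+\gamma}$. The regret is therefore
$$\lesssim(\bar\delta_1^{1+\gamma}+\bar\delta_2^2)\log N\lesssim(\log N)^3\,\Xi.\qquad\square$$

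## E Proof of Proposition 4.2

Here $\gamma=1/2$. Use construction (9) with $\sin^2\pi s_1$ in place of $\sin2\pi s_1$, choosing $h=\delta^{1/\beta}$ so that $Nh^{d-1}\sqrt\delta=1$.

Since $\beta>2$, we have $\partial_1^2f_\sigma\ge c$ for $|s_1|\le1/8$, and $f_\sigma$ is bounded away from zero elsewhere. Hence $\mathrm{vol}\{|f_\sigma|\le t\}\lesssim\sqrt t$, which is the margin condition.

Flipping $\sigma_j$ changes the sign of $f_\sigma$ only on the part of the $j$th bump where $\sin^2\pi s_1\le c\delta$. That part has volume $\lesssim h^{d-1}\sqrt\delta=1/N$. The zero sets of the functions $f_\sigma$ are null, so dominated convergence gives $H^2\lesssim1/N$ for all sufficiently large $B$.

Let $E_j$ be the part of the $j$th plateau where $\sin^2\pi s_1\le c\delta/2$. As $\sqrt\delta\le h$, it has volume $\gtrsim h^{d-1}\sqrt\delta$. On it, $\sigma_jf_\sigma\gtrsim\delta$. Lemma A.1 gives regret
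$$\gtrsim\delta^{3/2}=N^{-3\beta/(2d-2+\beta)}.$$
Finally, $\lim_{B\to\infty}\Xi=N^{-3\beta/(2d)}+N^{-2\beta/(\beta+d-1)}$. The exponent $3\beta/(2d-2+\beta)$ is smaller than $3\beta/(2d)$ because $\beta>2$, and smaller than $2\beta/(\beta+d-1)$ because $\beta<d-1$. $\square$
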